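# The Sample Complexity of Elo Evaluation in Arbitrary Win-Loss Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many independent noisy matches are needed to learn the win probabilities that Elo assigns to $n$ agents in a symmetric two-player win-loss game. The game need not follow the Elo model. Rowland et al. (2019) showed that $O(n^2\varepsilon^{-2}\log n)$ matches per pair determine the row sums of the fitted table to within $\varepsilon$. We show that, in a round robin, $\Theta(\varepsilon^{-2}\log n)$ matches per pair are sufficient, and in the worst case necessary, to determine every entry. This requires neither transitivity nor bounded ratings. We then prove that every adaptive method needs $\Omega(n^2/\varepsilon^2)$ matches in the worst case, although nearly linearly many suffice when the Elo model is known to hold. If the fitted odds are at most a known $\kappa$, the minimax cost is $(n+\min\{\kappa,n^2\})/\varepsilon^2$ with adaptivity and $n\min\{\kappa,n\}/\varepsilon^2$ without, up to logarithmic factors. Finally, we construct an incomplete schedule on which fitting Elo to the observed win rates needs nearly $n^3$ matches per scheduled pair.

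## 1 Introduction

This paper studies Elo evaluation from noisy match outcomes. Populations of learned agents often have cyclic or erratic interactions that no rating vector describes exactly [2]. Elo is still well defined for such a population, as the best logistic fit to its payoff table. The question is how much data is needed to find that fit.

Rowland et al. [15] raised this question alongside the corresponding one for $\alpha$-Rank. Their Theorem C.1 applies to any symmetric win-loss game with $n$ agents. With more than $\frac12n^2\varepsilon^{-2}\log(n^2/\delta)$ matches per pair, it bounds the error in each row sum of the fitted table by $\varepsilon$, with probability $1-\delta$. Row sums say little about individual predictions, however: changing them by $O(1/n)$ can move a fitted win probability by $1/3$ (Section 5).

Much more is known when the Elo model is exactly true. Chierichetti et al. [6] then learn all predictions from $O(n\varepsilon^{-2}\log n)$ adaptive matches in total, however spread out the ratings are.

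We determine how far the guarantee for arbitrary games can be improved. First, we show that $O(\varepsilon^{-2}\log(n/\delta))$ matches per pair give entrywise accuracy in every game, and that this is optimal for a round robin. The same theorem closes a logarithmic gap left in [6] for non-adaptive learning of multinomial logits. Second, we prove a quadratic lower bound for adaptive sampling, and match it up to logarithmic factors at every rating range. Third, we show by example that the round-robin guarantee fails on incomplete schedules, and that it cannot be obtained from the usual entrywise confidence intervals. Our results concern Elo only, and we count matches rather than computation.

## 2 Preliminaries

Related work is discussed in Appendix A. We write $\lesssim$ and $\asymp$ for comparisons up to absolute constants. The letter $K$ denotes a sufficiently large absolute constant, which may change between uses. In sample complexity statements, $n\ge2$, $\delta\le1/20$, and $\varepsilon$ is below a small absolute constant.

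**Games.** A *payoff table* is a matrix $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$. Agent $i$ wins a match against $j$ with probability $M_{ij}$, independently of other matches. The *score* of $i$ is $w_i=\sum_{j\ne i}M_{ij}$. A table is *interior* if its entries lie in $(0,1)$. We write $M^\theta_{ij}=(1-\theta)M_{ij}+\theta/2$.

**Elo.** Let $\phi(x)=1/(1+e^{-x})$. As in [15], ratings $r$ minimize $-\sum_{i\ne j}M_{ij}\log\phi(r_i-r_j)$. Finite ratings exist, uniquely up to a shift, when the digraph of positive entries is strongly connected [7]. The *fitted table* $q_{ij}=\phi(r_i-r_j)$ is characterized by having the same scores as $M$. The map $M\mapsto q(M)$ extends continuously to all tables (Lemma B.1). We call $M$ an *exact Elo table* if $q(M)=M$.

For a set $S$ of agents, the ratings also predict a winner distribution
$$\nu_S(i)=\Big(\sum_{j\in S}q_{ji}/q_{ij}\Big)^{-1},\qquad i\in S .$$
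This is continuous in $q$, and is proportional to $e^{r_i}$ when the ratings are finite. Sets of size two give the entries of $q$.

**Upsets.** Fix an ordering $1,\dots,n$ of the agents. It is *admissible* for $M$ if $q_{ij}<2/3$ for all $i<j$. Ordering by increasing score gives $q_{ij}\le1/2$, so is admissible. An *upset* is a win by an earlier agent over a later one. Define
$$C_k=\sum_{i\le k<j}M_{ij},\qquad U_k^+=\sum_{j>k}M_{kj},\qquad U_k^-=\sum_{i<k}M_{ik},$$
$$U_k=U_k^++U_k^-,\qquad D_k=|C_k-C_{k-1}|+\sqrt{1+C_k}.$$
We have $C_k-C_{k-1}=U_k^+-U_k^-=w_k-(k-1)$, so $C_k$ and $D_k$ depend only on the scores. Counting pairs gives
$$U_k\le C_{k-1}+C_k\lesssim D_k^2,\qquad \sum_{k=k_1}^{k_2}U_k\le C_{k_1-1}+C_{k_2}+(k_2-k_1+1)^2. \tag{1}$$

## 3 Sample complexity guarantees

We first consider playing each pair equally often and fitting Elo to the observed win rates. Proofs are in Appendices B and C.

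**Theorem 3.1 (Round robin).** *Let $M$ be any payoff table, and let $\hat M$ be the empirical table from $N$ matches per pair. With probability at least $1-\delta$,*
$$\|q(\hat M)-q(M)\|_\infty\le\max_S\|\nu_S(\hat M)-\nu_S(M)\|_1\le K\sqrt{\frac{\log(n/\delta)}{N}}.$$
*Conversely, any estimator that recovers $q(M)$ from such data to entrywise accuracy $\varepsilon$, with probability $1-\delta$ for every $M$, requires $N\gtrsim\varepsilon^{-2}\log(n/\delta)$.*

For exact Elo tables, this learns every $\nu_S$ in total variation from $O(n^2\varepsilon^{-2}\log n)$ non-adaptive matches. If finite ratings are required, one fits $\hat M^\theta$ for a tiny $\theta$. This meets the non-adaptive lower bound of [6].

The non-adaptive algorithm of [6] uses $O(n^2\varepsilon^{-3}\log n\log(n/\varepsilon))$ matches, for a stronger criterion: relative error $\varepsilon$ outside a set of mass $\varepsilon$. By Markov's inequality, $\ell_1$ error $\varepsilon^2/2$ implies that criterion. Its non-adaptive complexity is therefore also $\Theta(n^2\log n)$ for constant $\varepsilon$.

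Our upper bounds rest on a deterministic property of Elo.

**Theorem 3.2 (Stability).** *Fix an ordering admissible for $M$. Let $M'$ be any table, with scores $w'_k$ and cut values $C'_k$ in the same ordering.*

*(a) If $|w'_k-w_k|\le\varepsilon D_k$ and $|C'_k-C_k|\le\varepsilon(1+C_k)$ for all $k$, then $\|q(M')-q(M)\|_\infty\lesssim\varepsilon$.*

*(b) If $|w'_k-w_k|\le\varepsilon\sqrt{1+U_k}$ and $|C'_k-C_k|\le\varepsilon\sqrt{1+C_k}$ for all $k$, then $\max_S\|\nu_S(M')-\nu_S(M)\|_1\lesssim\varepsilon$.*

Intuitively, an agent involved in many upsets has a noisy score. But the fitted table must reproduce the upset mass across every cut, which pulls other ratings towards that agent. These neighbors hold its rating in place just firmly enough to absorb the noise.

This mechanism needs the neighbors to play one another. A *schedule* is a connected graph $G$ on the agents. Let $q^G(M)$ be the fit obtained by keeping only the edges of $G$ in the loss, evaluated on those edges.

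**Theorem 3.3 (Incomplete schedules).** *Let $\hat M$ be formed from $N$ matches per edge of $G$.*

*(a) For every $G$ and $M$, if $N\ge n^2(n+\log(1/\delta))/(8\varepsilon^2)$, then $\|q^G(\hat M)-q^G(M)\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

*(b) For all large $n$, there are $G$ and $M$ on at most $n$ agents such that, for each $1\le N\le(n/\log n)^3/K$, this error is at least $1/4$ with probability at least $1/2$.*

## 4 Adaptive sampling-based evaluation

A round robin uses quadratically many matches. We now ask whether a better choice of matches can avoid this.

**Problem statement.** Given $\kappa\in[2,\infty]$, consider the tables whose fit satisfies $q_{ij}/q_{ji}\le\kappa$ for all $i,j$. These are the tables with rating range at most $\log\kappa$, and $\kappa=\infty$ imposes no restriction. A method must output $q(M)$ to entrywise accuracy $\varepsilon$, with probability $1-\delta$, for every such $M$.

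Let $T_{\rm adapt}$ be the least worst-case expected number of matches. Define $T_{\rm fixed}$ likewise for methods that choose their matches, possibly at random, without seeing outcomes.

**Theorem 4.1 (Lower bounds).**
$$T_{\rm adapt}\gtrsim\big(n+\min\{\kappa,n^2\}\big)\frac{\log(1/\delta)}{\varepsilon^2},\qquad T_{\rm fixed}\gtrsim n\min\{\kappa,n\}\frac{\log(1/\delta)}{\varepsilon^2}.$$

The term $\min\{\kappa,n^2\}$ is already needed for one specified entry $q_{ab}$. In the construction, $a$ and $b$ sit between a weak tier and a strong tier. Rare upsets between the tiers determine how far apart Elo places them, and that distance determines the fitted gap between $a$ and $b$. All the informative matches involve neither $a$ nor $b$.

**Theorem 4.2 (Upper bounds).** *With $\Lambda=K\log(n/(\varepsilon\delta))$,*
$$T_{\rm adapt}\lesssim\big(n+\min\{\kappa,n^2\}\big)(\varepsilon^{-2}+\log n)\Lambda\log n,$$
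$$T_{\rm fixed}\lesssim n\min\{\kappa,n\}(\varepsilon^{-2}+\log n)\Lambda.$$

Thus, up to logarithms, dropping the Elo assumption costs an adaptive method nothing while the rating range is below $\log n$. Once the range reaches $2\log n$, a round robin is optimal up to a logarithm.

### 4.1 Algorithm

For $\kappa>n^2$ we use a round robin. Otherwise we estimate the quantities in Theorem 3.2(a). This needs an admissible ordering, which we maintain while moving gradually from the fair table $M^1$ to $M$. A match in $M^\theta$ is simulated by replacing a real outcome with a fair coin with probability $\theta$.

Each of $C_k,U_k^+,U_k^-$ is a sum $M(P)=\sum_{(i,j)\in P}M_{ij}$ over a set $P$ of pairs. To *measure it at rate $N$*, play each pair in $P$ a Poisson$(N)$ number of times and count the upsets $Z$. Then record the following constraint on candidate tables $M'$:
$$\big|\sqrt{NM'(P)}-\sqrt Z\big|\le\sqrt\Lambda.$$
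A table is *plausible* if it satisfies all constraints of the current stage.

**Algorithm 1.** Let $\eta_0$ be a small absolute constant, and start with any ordering. Run stages $\theta=1,\,1-\eta_0,\,(1-\eta_0)^2,\dots$ with $\eta=\eta_0$, ending with the first $\theta\le\eta_0/n^2$. Then run a last stage with $\theta=0$ and $\eta=\varepsilon/K$. Each stage uses fresh matches from $M^\theta$ as follows.

1. For each power of two $s\le n/2$, measure the $C_k$ with $s\le\min\{k,n-k\}<2s$ at rate $K\Lambda\kappa/(\eta^2sn)$. These measurements share one batch of matches.
2. For each $k$, measure $U_k^+$ and $U_k^-$ at rates $1/n,2/n,4/n,\dots$. Stop when all plausible $M',M''$ satisfy $|w_k(M')-w_k(M'')|\le\eta D_k(M')$.
3. Choose a plausible $M'$ and reorder the agents by its scores.

The output is $q(M')$ from the last stage. Appendix D gives the analysis and the non-adaptive variant.

## 5 Uncertainty propagation

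For $\alpha$-Rank, [15] quantifies uncertainty by placing a confidence interval around each payoff and optimizing over the resulting box. For Elo, this approach can lose polynomial factors.

**Proposition 5.1.** *Let $n\ge12$, and let $M_{ij}=0$ for all $i<j$. Put $a=\lfloor n/2\rfloor$, $b=a+1$ and $\theta=144/n^2$. Then $q_{ab}(M)=0$, while $q_{ab}(M^\theta)\ge1/3$.*

The proof is in Appendix E. The two tables differ by at most $72/n^2$ in each entry and $72/n$ in each row sum.

In this game every sample gives $\hat M=M$. After $N$ matches, the Clopper–Pearson interval for an upset probability contains $[0,1/(2N)]$, and the Hoeffding interval contains $[0,1/(2\sqrt N)]$. The propagated interval for $q_{ab}$ therefore has width at least $1/3$ until $N\gtrsim n^2$ and $N\gtrsim n^4$, respectively. By contrast, Theorem 3.1 gives simultaneous intervals of width $O(\sqrt{\log(n/\delta)/N})$ in every game.

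## 6 Conclusions

On a round robin, Elo's predictions converge at the same worst-case rate in arbitrary games as in games that obey the model. The cost of misspecification falls on adaptive methods, whose complexity grows from nearly linear to quadratic as the rating range increases. We have not optimized constants, and logarithmic gaps remain in Theorems 3.3, 4.1 and 4.2. The cubic lower bound of Theorem 3.3 concerns the empirical fit, and we do not know whether other estimators do substantially better on the same data.

# Appendices

## A Related work

Evaluation from noisy payoffs was developed in [15] and pursued for $\alpha$-Rank in, e.g., [14]. The fit $q(M)$ is the maximum-entropy table with the scores of $M$ [10, 1].

Entrywise guarantees for Bradley–Terry ratings go back to [17], and now cover random and general comparison graphs [5, 4, 8, 18]. These works take the outcomes to be generated by the model. Bong et al. [3] allow misspecification, with win probabilities bounded away from zero. Our target is the table of predictions, which remains meaningful when the ratings diverge.

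The closest work without a range assumption is [6], which treats exact Elo tables. The converse in Theorem 3.1 uses its paired-coins construction.

Electrical networks are an established tool for paired comparisons [9, 4], and localization of electrical flows in general graphs is studied in [16]. We exploit the particular form of the logistic conductances to obtain bounds independent of $n$. Lemma B.2 reflects the classical Markov property of the kernel $e^{-|x-y|}$. Gradually removing a uniform component, as in Algorithm 1, is an idea from spectral sparsification [13, 11].

## B Stability of the Elo fit

**Lemma B.1.** *For interior tables, and on any schedule,*
$$\|q(M')-q(M)\|_\infty\le\max_A\sum_{i\in A}(w'_i-w_i),$$
*where scores count scheduled pairs only.*

*Proof.* Let $u=r'-r$, and suppose $q'_{ab}>q_{ab}$. The set $A=\{i:u_i\ge u_a\}$ omits $b$. Every term $q'_{ij}-q_{ij}$ with $i\in A$ and $j\notin A$ is positive. Over scheduled pairs, these terms sum to $\sum_{i\in A}(w'_i-w_i)$. ∎

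Hence $q$ extends continuously to all tables. The extension satisfies the same inequality, preserves scores, and depends only on scores.

### B.1 The linearized problem

Fix finite ratings $r$. Let $c_{ij}=\phi'(r_i-r_j)$ and $(Lu)_i=\sum_jc_{ij}(u_i-u_j)$. The Laplacian $L$ is the derivative of the scores with respect to the ratings. Let $L^0$ be the Laplacian with weights $e^{-|r_i-r_j|}$. Then
$$\tfrac14e^{-|r_i-r_j|}\le c_{ij},\qquad 0\le\tilde c_{ij}:=e^{-|r_i-r_j|}-c_{ij}\le2e^{-2|r_i-r_j|}. \tag{2}$$
For a vector $\xi$, and for agents with $r_a\le r_b$, put
$$d(x)=\sum_ie^{-|x-r_i|},\qquad \Xi(x)=\sum_{r_i\le x}\xi_i,\qquad R(a,b)=\int_{r_a}^{r_b}\frac{dx}{d(x)^2}.$$
Note that $d(r_i)\ge1$, that $\log d$ is 1-Lipschitz, and that $O(d(x))$ agents are rated within distance 2 of $x$. The *blocks* are the sets $B_y=\{i:y\le r_i<y+1\}$ for $y\in\mathbb Z$. We write $\operatorname{osc}v=\max v-\min v$, and $\mathbf 1_a$ for a unit vector.

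**Lemma B.2.** *Let $L^0v=\xi$ and $\bar v(x)=\sum_je^{-|x-r_j|}v_j/d(x)$. Then*
$$v_i=\xi_i/d(r_i)+\bar v(r_i),\qquad \bar v'(x)=-2\,\Xi(x)/d(x)^2$$
*for all $i$ and all $x$ that are not ratings. Moreover, for every $b$,*
$$\sum_{a:\,r_a\le r_b}e^{r_a-r_b}R(a,b)\le\tfrac12. \tag{3}$$

*Proof.* The first identity restates $L^0v=\xi$. The quotient rule gives
$$d(x)^2\bar v'(x)=-2\sum_{r_i<x<r_j}e^{r_i-r_j}(v_i-v_j)=-2\,\Xi(x).$$
For (3), take $v=\mathbf 1_b$. Then $0\le\bar v\le1$, and $\Xi(x)=-\sum_{r_a\le x}e^{r_a-r_b}$ for $x<r_b$. Integrate $\bar v'$ up to $r_b$. ∎

**Lemma B.3.** *Let $X,Y$ be two blocks, possibly equal, or the two sides of a rating threshold. If $Lv=\sum_{(i,j)\in X\times Y}g_{ij}(\mathbf 1_i-\mathbf 1_j)$ with $|g_{ij}|\le c_{ij}$, then $\operatorname{osc}v\lesssim1$.*

*Proof.* We may assume that $X$ and $Y$ are nonempty. By (2), $c_{ij}\asymp\Gamma\alpha_i\beta_j$ on $X\times Y$, for some $\Gamma>0$ and probability vectors $\alpha,\beta$. For blocks, take these uniform. Let $v_X,v_Y$ be the corresponding averages of $v$.

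Cauchy–Schwarz gives $v^\top Lv=\sum g_{ij}(v_i-v_j)\lesssim(\Gamma\,v^\top Lv)^{1/2}$. Therefore $\Gamma(v_X-v_Y)^2\lesssim v^\top Lv\lesssim\Gamma$, and $|v_X-v_Y|\lesssim1$.

By the maximum principle, $v$ attains its maximum in $X\cup Y$, say at $i\in X$. All terms of $(Lv)_i$ are then nonnegative, so
$$\Gamma\alpha_i(v_i-v_Y)\lesssim(Lv)_i\lesssim\Gamma\alpha_i.$$
Thus the maximum is within $O(1)$ of one of the two averages. The same holds for the minimum. ∎

**Lemma B.4.** *Suppose $(Lv)_j=0$ whenever $r_j>x_0$. For $s\ge0$, the oscillation of $v$ on $\{j:r_j\ge x_0+s\}$ is at most $e^{-s/10}\operatorname{osc}v$. The mirror statement also holds.*

*Proof.* Assume $x_0\ge\min r$, since otherwise $v$ is constant. Let $Z(x)=\sum_{r_i\le x}e^{r_i}$. For $x\ge\min r$, let $\mu(x)=\sum_{r_i\le x}e^{r_i}v_i/Z(x)$, and let $I(x)$ be the convex hull of $\mu(x)$ and $\{v_j:r_j>x\}$. For $x<\min r$, let $I(x)=[\min v,\max v]$. These intervals are nested and shrink as $x$ grows. Let $\omega(x)$ be the length of $I(x)$.

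Fix $x\ge x_0$. By the maximum principle, the values $v_j$ with $r_j>x$ lie in the convex hull of the averages
$$m_j=\frac{\sum_{r_i\le x}c_{ij}v_i}{\sum_{r_i\le x}c_{ij}},\qquad r_j>x.$$
Define nonnegative random variables by $\mathbb P(W_j\le t)=\phi(r_j-x+t)^2$ and $\mathbb P(W\le t)=\phi(t)^2$, for $t\ge0$. For $r_i\le x$ we have
$$c_{ij}=e^{r_i-r_j}\phi(r_j-r_i)^2=e^{r_i-r_j}\,\mathbb P(r_i\le x-W_j).$$
Hence $m_j=\mathbb E\,\mu(x-W'_j)$, where $W'_j$ has the law of $W_j$ reweighted by $Z(x-W_j)$.

This weight is nonincreasing in $W_j$. So $W'_j$ is stochastically smaller than $W_j$, which is stochastically smaller than $W$. Couple the variables so that $W'_j\le W$ for all $j$. Then $\mu(x)$ and all the $\mu(x-W'_j)$ lie in $I(x-W)$, and they coincide when $W=0$. It follows that
$$\omega(x)\le\mathbb E[\omega(x-W);\,W>0]\qquad(x\ge x_0).$$
Since $\mathbb P(W>0)=3/4$ and $\mathbb P(W>t)\le2e^{-t}$, we have $\mathbb E[e^{W/10};W>0]\le\frac34+\frac29=\frac{35}{36}$.

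The function $e^{(x-x_0)/10}\omega(x)$ is bounded, because $\omega$ vanishes beyond the largest rating. On $x\ge x_0$ it is at most $35/36$ of its supremum. On $x<x_0$ it is at most $\operatorname{osc}v$. It is therefore at most $\operatorname{osc}v$ everywhere. Let $x$ increase to $x_0+s$. ∎

**Proposition B.5.** *Suppose $Lu=\xi$, with $|\xi_i|\le d(r_i)$ for all $i$ and $|\Xi(x)|\le1+d(x)^2$ for all $x$. For $r_a\le r_b$ and $J=[r_a,r_b]$,*
$$|u_b-u_a|\lesssim1+R(a,b)+\int_J\frac{|\Xi(x)|}{d(x)^2}\,dx+\sum_{r_i\in J}\frac{|\xi_i|}{d(r_i)^2}. \tag{4}$$

*Proof.* Assume $a\ne b$, and let $Lh=\mathbf 1_b-\mathbf 1_a$. The maximum of $h$ is at $b$ and its minimum is at $a$. Since $L\succeq L^0/4$, the effective resistance $h_b-h_a$ is at most four times its counterpart for $L^0$. By Lemma B.2,
$$\operatorname{osc}h\lesssim1+R(a,b). \tag{5}$$

*Current between sets.* Let $\Phi(X,Y)=\sum_{X\times Y}c_{ij}|h_i-h_j|$. Apply Lemma B.3 with $g_{ij}=c_{ij}\operatorname{sign}(h_i-h_j)$. Symmetry of $L$ gives $\Phi(X,Y)=v_b-v_a$. Thus $\Phi\lesssim1$ across any threshold. For blocks with $y\le z$, Lemma B.4 applied to $v$ gives
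$$\Phi(B_y,B_z)\lesssim e^{-\operatorname{dist}([y,z+1],J)/10}. \tag{6}$$

*Current through one agent.* For $i\notin\{a,b\}$, the value $h_i$ is the average of all the $h_l$ with weights $c_{il}$. These weights, including $c_{ii}$, sum to at least $d(r_i)/4$. Also $c_{ij}c_{il}\lesssim c_{jl}e^{-2t}$, where $t$ is the distance from $r_i$ to the interval between $r_j$ and $r_l$.

A pair whose interval meets $[y,y+1)$ lies in $B_y$ or crosses one of its two boundaries. Such pairs therefore carry total current $O(1)$. Summing over $y$ gives
$$\sum_jc_{ij}|h_i-h_j|\le\frac4{d(r_i)}\sum_{j,l}c_{ij}c_{il}|h_j-h_l|\lesssim\frac1{d(r_i)}. \tag{7}$$
For $i\in\{a,b\}$, the left side equals 1.

*Comparison with $L^0$.* Now let $L^0v=\xi$. Then
$$u_b-u_a=h^\top L^0v=v_b-v_a+\sum_{i<j}\tilde c_{ij}(h_i-h_j)(v_i-v_j).$$
By Lemma B.2, $|v_b-v_a|\le2+2\int_J|\Xi|/d^2$. The same lemma bounds the absolute value of the last sum by
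$$\sum_i\frac{|\xi_i|}{d(r_i)}\sum_j\tilde c_{ij}|h_i-h_j|+2\int_{\mathbb R}\frac{|\Xi(x)|}{d(x)^2}\Psi(x)\,dx, \tag{8}$$
where $\Psi(x)=\sum_{r_i\le x<r_j}\tilde c_{ij}|h_i-h_j|$.

Consider the first term of (8). By (7), agents rated in $J$ contribute $O(1+\sum_{r_i\in J}|\xi_i|/d(r_i)^2)$. By (2), $\tilde c_{ij}\lesssim e^{-|y-z|}c_{ij}$ on $B_y\times B_z$. Summing (6) over the second block shows that the agents of $B_y$ contribute $O(e^{-\operatorname{dist}(y,J)/10})$. So agents rated outside $J$ contribute $O(1)$ in total.

For the second term, we claim that
$$\Psi(x)\lesssim e^{-\operatorname{dist}(x,J)/10}\min\{1,\ d(x)^2\operatorname{osc}h\}.$$
The first bound follows by summing $e^{-(z-y)}$ times (6) over $y\le\lfloor x\rfloor\le z$. For the second, Lemma B.4 applied to $h$ gives, for $r_i\le x<r_j$,
$$|h_i-h_j|\le e^{(r_j-r_i-\operatorname{dist}(x,J))/10}\operatorname{osc}h.$$
Combine this with (2) and $\sum_{r_i\le x<r_j}e^{r_i-r_j}\le d(x)^2$.

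The integral over $J$ in (8) is therefore $O(\int_J|\Xi|/d^2)$. Outside $J$, the bound $|\Xi|/d^2\le1+d^{-2}$ gives $O(1+\operatorname{osc}h)$. Inequality (5) completes the proof. ∎

### B.2 Proof of Theorem 3.2

We may assume that $\varepsilon$ is small. We may also assume that both tables are interior: replace them by $M^\theta$ and $M'^\theta$, double $\varepsilon$, and let $\theta\to0$.

Let $r(t)$ be the centered ratings of $(1-t)M+tM'$. By the implicit function theorem, $u=\dot r$ satisfies $Lu=\xi$, where $\xi=w'-w$. Below, $r,L,d,\Xi$ refer to time $t$. The quantities $C_k,D_k,U_k$ refer to $M$ unless a time is shown.

**Part (a).** The hypotheses give $1+C_k(t)\ge(1-\varepsilon)(1+C_k)$ and $D_k(t)\ge(1-2\varepsilon)D_k$. Work until the first time that some $q_{ij}(t)$ with $i<j$ reaches $0.7$. Up to that time, $r_i\le r_j+1$ for all $i<j$.

Suppose that $r_i\le x+1$ for all $i\le k$, and $r_j\ge x-1$ for all $j>k$. Then $C_k(t)\le\sum_{i\le k<j}e^{r_i-r_j}\lesssim d(x)^2$, and hence
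$$C_k\lesssim1+d(x)^2. \tag{9}$$
This applies to $x=r_k$ and to $x=r_{k+1}$. Also,
$$|C_k(t)-C_{k-1}(t)|\le\sum_{j>k}q_{kj}(t)+\sum_{i<k}q_{ik}(t)\lesssim d(r_k).$$
Therefore $D_k\lesssim d(r_k)$ and $|\xi_k|\lesssim\varepsilon d(r_k)$.

Given $x$, let $A=\{i:r_i\le x\}$ and $k=|A|$. The sets $[k]\setminus A$ and $A\setminus[k]$ have equal size. For $i$ in the first and $j$ in the second, $r_j\le x<r_i\le r_j+1$. So both sets lie in $E(x)=\{i:|r_i-x|\le1\}$, and (9) applies to this $k$ and $x$. Thus
$$|\Xi(x)|\le|C'_k-C_k|+\sum_{i\in E(x)}|\xi_i|\lesssim\varepsilon(1+d(x)^2). \tag{10}$$

Proposition B.5 now applies after rescaling. Each block contributes $O(1)$ to $\sum_i1/d(r_i)$. Using (3), we obtain, for $r_a\le r_b$,
$$|\dot q_{ab}|=c_{ab}|u_b-u_a|\lesssim\varepsilon e^{r_a-r_b}\big(1+R(a,b)+r_b-r_a\big)\lesssim\varepsilon.$$
For small $\varepsilon$, no entry can rise from below $2/3$ to $0.7$ by time 1. The bound therefore holds on $[0,1]$, and integrating proves (a).

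**Part (b).** By (1), these hypotheses imply those of (a) up to a constant, so the preceding estimates remain valid.

Suppose that $E(x)$ is nonempty, with least and greatest indices $k_1,k_2$. Every agent between them is rated within 2 of $x$, so $k_2-k_1+1\lesssim d(x)$. By (1) and (9), $\sum_{i\in E(x)}(1+U_i)\lesssim d(x)^2$. Cauchy–Schwarz and the first inequality in (10) give, for all $x$,
$$\sum_{i\in E(x)}|\xi_i|\lesssim\varepsilon d(x)^{3/2},\qquad|\Xi(x)|\lesssim\varepsilon\big(1+d(x)^{3/2}\big).$$
Evaluate the last sum in (4) block by block. The blocks containing $a$ and $b$ contribute $O(\varepsilon)$, so
$$|u_b-u_a|\lesssim\varepsilon\Big(1+R(a,b)+\int_{r_a}^{r_b}d(x)^{-1/2}dx\Big).$$

Fix $S$, let $b$ be its highest-rated member at time $t$, and let $F(x)=\nu_S\{a:r_a\le x\}$. Since $\nu_S(a)\le e^{r_a-r_b}$, we have $d(x)\ge F(x)e^{r_b-x}$ for $x<r_b$. Hence $F(x)d(x)^{-1/2}\le e^{(x-r_b)/2}$. Together with (3), this gives
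$$\|\dot\nu_S\|_1\le2\sum_{a\in S}\nu_S(a)|u_a-u_b|\lesssim\varepsilon\Big(1+\int_{-\infty}^{r_b}F(x)d(x)^{-1/2}dx\Big)\lesssim\varepsilon.$$
Integrate over $t$. ∎

## C Proofs of results from Section 3

Let $Z$ be Poisson or a sum of independent Bernoulli variables, with mean $\mu$. The Chernoff exponent $z\log(z/\mu)-z+\mu$ is at least $(\sqrt z-\sqrt\mu)^2$. Therefore
$$\mathbb P\big(|\sqrt Z-\sqrt\mu|>\sqrt\lambda\big)\le2e^{-\lambda}. \tag{11}$$

### C.1 Proof of Theorem 3.1

Order the agents by true score. Put $\eta=\sqrt{\log(6n/\delta)/N}$, which we may assume is at most 1. By (11), with probability $1-\delta$, each of the $3n$ sums $C_k,U_k^+,U_k^-$ satisfies
$$|\hat M(P)-M(P)|\le2\eta\sqrt{M(P)}+\eta^2\le3\eta\sqrt{1+M(P)}.$$
Theorem 3.2(b) then applies with $6\eta$ in place of $\varepsilon$.

For the converse, arrange the agents in ordered pairs, with one singleton if $n$ is odd. Later groups always beat earlier ones. Within each pair, the win probability is $1/2\pm2\varepsilon$, with independent uniform signs. The cuts between groups are zero, so $q(M)=M$, and an accurate estimate reveals every sign.

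By the Bretagnolle–Huber inequality, the optimal rule misses each sign with probability at least $\frac14e^{-KN\varepsilon^2}$, independently. Success with probability $1-\delta$ thus requires $\lfloor n/2\rfloor e^{-KN\varepsilon^2}\le8\delta$. ∎

### C.2 Proof of Theorem 3.3

**Part (a).** The sum $\sum_{i\in A}(\hat w_i-w_i)$ involves at most $n^2/4$ edges. By Hoeffding's inequality, it exceeds $\varepsilon$ with probability at most $e^{-8N\varepsilon^2/n^2}$. Take a union bound over $A$ and apply Lemma B.1.

**Part (b).** We build a schedule that collects the positive score errors of many agents on one edge. Let $m=10k$ and $H=\lceil3\log m\rceil+2$. Take layers $A_0,\dots,A_{2H}$ of $m$ agents each, a set $V$ of $k$ agents, and one more agent $a$. Fix $b\in A_H$. We can take $m\asymp n/\log n$. The scheduled matches are:

- Each member of $A_{h+1}$ plays each member of $A_h$ and always wins.
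- Each member of $V$ plays each member of $A_0\cup A_{2H}$, with fair outcomes.
- Agent $a$ plays $b$ and always loses. It also plays each member of $V$ and always wins.

The true table has finite ratings. So does the empirical table, provided each member of $V$ has a win and a loss against both end layers, and each member of those layers has a win and a loss against $V$. This fails with probability $O(m2^{-k})$. The following applies to either table.

*The layers are well separated.* For $0<h<2H$, the members of $A_h\setminus\{b\}$ have the same opponents and scores, and hence a common rating $y_h$. For $1\le h\le2H-2$, the set $A_0\cup\dots\cup A_h$ has total payoff at most $km+1$ against its complement. The fit preserves this total. Thus $m(m-1)\phi(y_h-y_{h+1})\le km+1$, which gives $y_{h+1}\ge y_h+1$.

Each member of $A_0$ has score at most $k$, so its rating is at most $y_1-1$. Likewise, ratings in $A_{2H}$ are at least $y_{2H-1}+1$.

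The score of $b$ is $m+1$. If $r_b\ge y_{H+1}$, its fitted score would be at least $m/2+m\phi(2)$. If $r_b\le y_{H-1}$, it would be at most $m/2+m\phi(-2)+1$. Both are impossible. Consequently,
$$e^{r_i-r_b}<m^{-3}\quad(i\in A_0),\qquad e^{r_b-r_j}<m^{-3}\quad(j\in A_{2H}). \tag{12}$$

*The edge $ab$.* Write the score of $v\in V$ as $m+\sigma_v$. The score equations for $a$ and $v$ read
$$q_{ab}=\sum_{v\in V}q_{va},\qquad\sigma_v=q_{va}+\sum_{j\in A_{2H}}q_{vj}-\sum_{i\in A_0}q_{iv}.$$

In the true table, $\sigma_v=0$. If $q_{ab}\ge1/4$, then $q_{va}\ge1/(4k)$ for some $v$, and then $q_{iv}\ge1/(4km)$ for some $i\in A_0$. This gives $e^{r_i-r_b}\ge q_{iv}q_{va}q_{ab}\ge m^{-3}$, contradicting (12). So $q_{ab}<1/4$.

In the empirical table, suppose that $\hat q_{ab}\le1/2$. Then $\hat r_v\le\hat r_a\le\hat r_b$ for all $v\in V$. By (12),
$$\sum_{j\in A_{2H}}\hat q_{vj}\le m^{-2}e^{\hat r_v-\hat r_a}\le\hat q_{va}.$$
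Hence $\sigma_v\le2\hat q_{va}$, and $\sum_v\max\{\sigma_v,0\}\le1$.

However, the variables $N\sigma_v$ are independent centered Binomial$(2mN,1/2)$ variables. For large $m$, each $\sigma_v$ exceeds $\frac1{10}\sqrt{m/N}$ with probability at least $1/3$. With probability tending to one, at least $k/4$ of them do so. Their sum then exceeds 1 whenever $N<m^3/400^2$. In that event $\hat q_{ab}>1/2$. ∎

## D Proofs of results from Section 4

### D.1 Proof of Theorem 4.1

Let $T_{ij}$ count the matches between $i$ and $j$, and let $\mathrm{kl}$ be the Bernoulli divergence. If $M,M'$ are allowed tables whose fits differ by more than $2\varepsilon$ in some entry, the change-of-measure inequality [12, Lemma 1] gives
$$\sum_{i<j}\mathbb E_M[T_{ij}]\,\mathrm{kl}(M_{ij},M'_{ij})\ge\mathrm{kl}(1-\delta,\delta)\gtrsim\log(1/\delta). \tag{13}$$
Throughout, $t=K\varepsilon$.

**The term $n$.** Compare the fair table with the exact Elo table in which agent $i$ alone has rating $t$ and the others have rating 0. By (13), agent $i$ plays $\Omega(t^{-2}\log(1/\delta))$ matches in expectation under the fair table. Sum over $i$.

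**The term $\min\{\kappa,n^2\}$.** Write $n=2m+2+\iota$ with $\iota\in\{0,1\}$, and let $e^{2s}=\min\{\kappa,m^2\}$. We may assume $s\ge3$, since otherwise the term $n$ dominates.

Let $Q(x,y)$ be the exact Elo table with $m$ weak agents at rating $-y$, $m$ strong agents at $y$, agents $a,b$ at $x,-x$, and $\iota$ agents at 0. The scores of $a$ and of a weak agent are
$$f(x,y)=\phi(2x)+\iota\phi(x)+m\phi(x-y)+m\phi(x+y),$$
$$g(x,y)=\tfrac{m-1}2+m\phi(-2y)+\phi(x-y)+\phi(-x-y)+\iota\phi(-y).$$
Since $me^{-s}\ge1$, on $[\frac12,1]\times[s-1,s]$ we have
$$\partial_xf\asymp me^{-s},\qquad-\partial_yf=m\big(\phi'(y-x)-\phi'(y+x)\big)\asymp me^{-s},\qquad|\nabla g|\lesssim me^{-2s}.$$
Hence there is an $x'$ with $1-x'\asymp t$ and $f(x',s-t)=f(1,s)$.

Let $M=Q(1,s)$. Form $M'$ by changing only the probability that a weak agent beats a strong one, from $p=\phi(-2s)$ to
$$p'=p+\frac{g(x',s-t)-g(1,s)}m=p\,(1+O(t)).$$
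Agent $a$ and the weak agents have the same scores in $M'$ as in $Q(x',s-t)$. By reflection symmetry, so do all other agents. Thus $q(M')=Q(x',s-t)$.

Both fits have odds at most $\kappa$, and their $(a,b)$ entries differ by $\Theta(t)$. Only weak-versus-strong matches contribute to (13), each with divergence $O(t^2p)$. Their expected number is therefore $\Omega(e^{2s}t^{-2}\log(1/\delta))$.

**Non-adaptive methods.** Let $e^s=\min\{\kappa,n\}$. Give two agents $a,b$ rating $s$ and all others rating 0. For the alternative, lower $a$ to $s-t$. By (13),
$$t^2\Big(\mathbb ET_{ab}+e^{-s}\sum_j\mathbb ET_{aj}\Big)\gtrsim\log(1/\delta).$$
These expectations do not depend on the table. Averaging over $(a,b)$ gives $t^2T(n^{-2}+e^{-s}n^{-1})\gtrsim\log(1/\delta)$, where $T$ is the expected total. Since $e^s\le n$, the claim follows. ∎

### D.2 Proof of Theorem 4.2

Theorem 3.1 covers $\kappa>n^2$ in the adaptive case and $\kappa>n$ in the non-adaptive case. For the remaining cases, we begin with two lemmas.

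**Lemma D.1.** *For a table with finite ratings and any admissible ordering, $D_k\asymp d(r_k)$.*

*Proof.* The upper bound was shown in Appendix B.2. Let $A=\sum_{j>k}q_{kj}$ and $B=\sum_{i<k}q_{ik}$. For $i<j$, admissibility gives $e^{r_i-r_j}/3\le q_{ij}\le e^{r_i-r_j}$. Hence $d(r_k)\le1+3(A+B)$ and $C_k\ge AB/3$. Finally, $C_k-C_{k-1}=A-B$ and $A+B\le|A-B|+2\sqrt{AB}$. ∎

**Lemma D.2.** *Let $M$ have fitted odds at most $\kappa<\infty$.*

*(a) Consecutive stages $\theta,\theta'$ satisfy $\|q(M^\theta)-q(M^{\theta'})\|_\infty\lesssim\eta_0$.*

*(b) For $M^\theta$, in any ordering admissible for it, $C_k\ge k(n-k)/(1+\kappa)$. Moreover, the ratios $\tau_k=(U_k+D_k)/D_k^2$ satisfy $\max_k\tau_k\lesssim\kappa/n$ and $\sum_k\tau_k\lesssim1+\log\kappa$.*

*Proof.* First use the ordering by score, which is common to all $M^\theta$. Superscripts indicate $\theta$. Since $C_k\le k(n-k)/2$ in this ordering,
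$$C_k^\theta=(1-\theta)C_k+\theta k(n-k)/2\ge C_k.$$
Each score moves by at most $\theta n/2$, so $D_k^\theta\ge D_k-\theta n/2$.

Let $m_k=\min\{k-1,n-k\}$. If $m_k\ge\theta n/16$, then $C_k^\theta\ge\theta^2n^2/64$. Otherwise, $|w_k^\theta-(k-1)|\ge\theta(n-1)/2-m_k\gtrsim\theta n$. In both cases $D_k^\theta\gtrsim\theta n$, and so
$$D_k^\theta\gtrsim D_k+\theta n. \tag{14}$$

Passing from $\theta$ to $(1-\eta_0)\theta$ changes each score by $O(\eta_0D_k^\theta)$ and each cut by at most $\eta_0C_k^\theta$. Theorem 3.2(a) proves (a) for these steps. Lemma B.1 handles the final step to $\theta=0$.

The cut bound in (b) holds because $M^\theta$ has the same scores as $q(M)^\theta$, whose entries are at least $1/(1+\kappa)$.

We next reduce the bounds on $\tau_k$ to $\theta=0$ and the score ordering. An admissible ordering reverses only pairs rated within $\log2$ of each other. By Lemma D.1, reordering therefore changes an agent's $D$ by a constant factor and its $U$ by $O(D)$. Also $U_k^\theta\le U_k+\theta n$. By (14), each agent's ratio is at most a constant times its ratio for $M$ in the score ordering.

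In that case, $U_k\le2m_k+D_k$, $D_k^2\ge m_kn/(2+2\kappa)$, and $D_k\gtrsim d(r_k)\ge n/\kappa$. These give $\tau_k\lesssim\kappa/n$.

Within one block, all the $D_k$ are comparable to a single value $D$. The block has $O(D)$ agents, and their $U_k$ sum to $O(D^2)$ by (1). So each of the $O(1+\log\kappa)$ nonempty blocks contributes $O(1)$ to $\sum_k\tau_k$. ∎

We now analyze Algorithm 1. The expected size of each batch is known before it is played. Abort if these expected sizes would add up to more than the claimed budget, or if no table is plausible. This enforces the bound on expected cost.

It also limits the number of measurements to $O(n\log n\log(n\Lambda/\varepsilon))$. By (11), with probability $1-\delta$, the table $M^\theta$ satisfies every constraint in every stage. On this event, a measurement at rate $N$ ensures that all plausible $M'$ satisfy
$$|M'(P)-M^\theta(P)|\le4\sqrt{\Lambda M^\theta(P)/N}+4\Lambda/N. \tag{15}$$

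Suppose that a stage begins with an ordering admissible for $M^\theta$, as the first stage does. In what follows, $C_k,D_k,\tau_k$ refer to $M^\theta$.

*Step 1.* By (15) and Lemma D.2(b), every plausible table has $|C'_k-C_k|\le\eta C_k$. The batch for $s$ involves at most $4sn$ pairs. So this step costs $O(\eta^{-2}\Lambda\kappa\log n)$.

*Step 2.* Once the rate for agent $k$ reaches $K\Lambda\tau_k/\eta^2$, (15) puts its score in every plausible table within $\eta D_k/4$ of the truth. Then $D_k(M')\ge D_k/2$, and the stopping rule is met. So this step costs
$$O\Big(n+n\eta^{-2}\Lambda\sum_k\tau_k\Big)=O(\eta^{-2}\Lambda n\log n).$$

*Step 3.* The true table $M^\theta$ is plausible. The stopping rule therefore guarantees score errors of at most $\eta D_k$ for every plausible table. By Theorem 3.2(a), the chosen table has $\|q(M')-q(M^\theta)\|_\infty\lesssim\eta$. By Lemma D.2(a), the new ordering satisfies $q_{ij}(M^{\theta'})\le1/2+O(\eta_0)<2/3$ for $i<j$. It is thus admissible for the next stage.

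There are $O(\log n)$ stages with $\eta=\eta_0$ and one with $\eta=\varepsilon/K$. Summing their costs shows that no abort occurs on this event, and the output is $\varepsilon$-accurate.

For the non-adaptive bound, give each stage one batch in which all pairs are played at rate $K\Lambda\kappa/(\eta^2n)$, and take all its measurements from that batch. By Lemma D.2(b), this rate is at least every rate needed above. The batches do not depend on the outcomes, and their total expected size is $O(n\kappa\Lambda(\varepsilon^{-2}+\log n))$. ∎

## E Proof of Proposition 5.1

All cuts of $M$ vanish, so $q(M)=M$. The ratings of $M^\theta$ are increasing, and
$$\frac{d(r_a)^2}4\ge\sum_{i\le a<j}e^{r_i-r_j}\ge C_a^\theta=\frac{\theta a(n-a)}2\ge\frac{\theta n^2}9=16.$$
Hence $d(r_a)\ge8$. The scores of $a$ and $b$ in $M^\theta$ differ by $1-\theta$, so
$$1\ge\int_{r_a}^{r_b}\sum_j\phi'(x-r_j)\,dx\ge\frac{d(r_a)}4\big(1-e^{r_a-r_b}\big).$$
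Thus $e^{r_a-r_b}\ge1/2$, which gives $q_{ab}(M^\theta)\ge1/3$. ∎
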